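\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\covhat}{\widehat{\Sigma}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\title{One Matrix Suffices:\\
Least Squares Updates for Multi-class Logistic Regression}
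\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that logistic regression with $k$ classes and $d$ features can be
solved to high precision by least-squares updates that all use the same
$d\times d$ matrix. The features may follow any log-concave distribution,
and the labels need not follow the logistic model. Let $B$ bound the scale
of the logits. A simple batch update reaches accuracy $\epsilon$ in
$\Ot(B^4+B^3\log(1/\epsilon))$ iterations, whatever the number of classes,
their imbalance and the conditioning of the data. A stochastic variant
gains a constant factor in accuracy per pass. Both guarantees hold once
every class has $\Ot(B^6d)$ examples. For balanced classes this sample
size is nearly linear in the number $dk$ of parameters. The fitted model
has excess risk $\Ot(B^3dk/n)$. These results rest on a structural fact:
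up to logarithms, the Fisher information of the multinomial logit model is
within a factor $B^3$ of the Kronecker product of the label covariance and
the second moment matrix of the features. The exponent $3$ is sharp.
\end{abstract}

\section{Introduction}

This paper asks whether fitting a logistic model with many classes is
any harder than least squares. With $n$ examples, $d$ features and $k$
classes, least squares factors one $d\times d$ matrix and reuses it for
every class. The logistic loss has a $dk\times dk$ Hessian, which couples
the classes and changes with the weights. When $k$ is large it is too
expensive even to store.

\citet{AKKSV} advocate ignoring this Hessian. Their Generalized Least
Squares algorithm repeatedly regresses the residuals on the features,
using the second moment matrix $\covhat$ throughout. It is insensitive to
the conditioning of the data and works very well in their experiments.
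Its theory, however, is weakest for the logistic loss. The linear rate
they prove requires a strongly monotone link, which the softmax is not.
Restricting the softmax to bounded logits gives a condition number
exponential in the bound. What is left is an error of order
$\norm{W^*}^2/t$ after $t$ iterations, and $\norm{W^*}^2$ grows linearly
with $k$.

There is reason to fear that this is unavoidable. A good classifier gives
most classes a tiny probability on any one example, and most pairs of
classes are almost never confused. Each example therefore has almost no
curvature in most directions. We show that for log-concave features the
average over examples has plenty of curvature, and that it has the shape
a least-squares update expects.

{\bf Our Contributions: } We give three results. The first concerns the
Fisher information of the multinomial logit model. If the differences of
the logits have standard deviation at most $B$, then it lies between
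$B^{-3}$ and $1$ times $\mathrm{Cov}(y)\otimes\Sigma$, where $\Sigma$ is
the second moment matrix of the features. The only other factors are
logarithmic in the smallest class probability
(Theorem~\ref{thm:fisher}).

The second result transfers this curvature to the sample loss at its own
minimizer (Theorem~\ref{thm:growth}). The number of examples needed per
class is nearly linear in $d$ and depends on $k$ only through logarithms.
A union bound over the $dk$ weights would ask for about $dk$ examples per
class. We show instead that the minimizer is close to a deterministic
matrix in every logit of every training example.

The third result is algorithmic. We divide each row of the Generalized
Least Squares update by an estimate of the mass of its class. The
resulting method converges linearly, at a rate polynomial in $B$ and
$\log n$ (Theorem~\ref{thm:rate}). A variance-reduced variant runs in time
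$O(nd^2+ndk\log(\log k/\epsilon))$, with no dependence on $B$
(Corollary~\ref{cor:svrg}). The fitted model has excess risk
$\Ot(B^3dk/n)$ for an arbitrary conditional distribution of the labels
(Corollary~\ref{cor:risk}).

{\bf Related Work:} A fixed Kronecker upper bound on the multinomial
Hessian goes back to \citet{Bohning}. Kronecker approximations of the
Fisher information are widely used for neural networks \citep{MG}, and
\citet{Kunstner} point out that curvature scales with class frequency. A
rate of convergence needs a lower bound as well. The eigenvalue bounds of
\citet{NR} for the multi-class Hessian depend on the fitted probabilities
of individual examples. Newton-type and interior point methods achieve a
$\log(1/\epsilon)$ dependence on all data sets \citep{KSJ,Carmon,LSZ}, but
in our setting they solve changing linear systems in $dk$ unknowns. We
know of no earlier linear rate for a one-matrix method that is polynomial
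in $B$ and free of polynomial factors in $k$.

On the statistical side, fast rates for logistic regression usually carry
a curvature constant that can be exponential in $B$ \citep{Bach}. For
proper methods and worst-case distributions this is necessary \citep{HKL},
although improper methods avoid it \citep{Foster,AKZ}. For two classes the
constant is known to be polynomial under Gaussian features \citep{OB}. The
closest work to ours is that of \citet{CLM}, who treat two classes and a
family of designs that includes the log-concave ones. The factor $B^{-3}$
already appears there, and their sample sizes have a better dependence on
$B$ than ours. For several classes, \citet{TB} give asymptotics with $k$
fixed, and \citet{CB} give finite-sample bounds under assumptions on the
Hessian.

We borrow several techniques. \citet{Delalande} uses the
Pr\'ekopa--Leindler inequality to prove strong concavity of the dual of
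semi-discrete entropic optimal transport, which corresponds to varying
only the intercepts of our model. We adapt that argument in the last step
of Theorem~\ref{thm:fisher}. Theorem~\ref{thm:growth} draws on
leave-one-out analysis \citep{ElKaroui}, and Corollary~\ref{cor:risk} on
algorithmic stability \citep{BE}. The passage from quadratic growth to a
linear rate is standard \citep{NNG}.

\section{Setting and Algorithms}

An example is a pair $(x,y)$ with $x\in\R^d$ and $y$ a standard basis
vector of $\R^k$. We write $z=(1,x)$ and $\Sigma=\E[zz^T]$. A weight
matrix $W\in\R^{k\times(d+1)}$ has rows $w_a=(b_a,s_a)$, with intercept
$b_a$ and slope $s_a$. Let $\Phi(u)=\log\sum_ae^{u_a}$ and let
$g=\nabla\Phi$ be the softmax. The prediction at $x$ is $p=g(Wz)$, and the
loss is
\[
\ell(W;(x,y))=\Phi(Wz)-y^TWz .
\]
Its expectation is $\ell(W)$ and its sample average is $\ell_n(W)$. Its
second derivative in a direction $V$ does not involve $y$. It equals
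$\Var_p(Vz)$, where
\[
\Var_p(u)=\min_c\sum_ap_a(u_a-c)^2=\frac12\sum_{a,b}p_ap_b(u_a-u_b)^2 .
\]
Unmarked norms are Euclidean, $\Eh$ is the sample average, and $C$ denotes
an absolute constant that may change from line to line.

\subsection{Warmup: Two Classes}

For $k=2$ the Hessian is determined by $\E[p_1p_2\,zz^T]$. This is a
multiple of the second moment matrix of a reweighted distribution. If $x$
is log-concave then so is the reweighted distribution, because each
$\log p_a$ is concave in $x$. The next lemma compares the two.

\begin{lemma}\label{lem:compare}
Let $\mu,\nu$ be log-concave probability measures on $\R^d$, and let $\xi$
be an affine function. Then
\[
\norm{\xi}_{L^2(\mu)}\le C\,\bigl(1+\KL(\mu\|\nu)\bigr)\,\norm{\xi}_{L^2(\nu)}
\]
whenever $\KL(\mu\|\nu)$ is finite.
\end{lemma}

\begin{proof}
By Borell's lemma \citep{Borell}, a real log-concave random variable $\xi$
with $\E\xi^2=\sigma^2>0$ satisfies
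\begin{equation}\label{eq:borell}
\E\exp(|\xi|/(C\sigma))\le2\quad\text{and}\quad\E|\xi|\ge\sigma/C .
\end{equation}
Take $\sigma=\norm{\xi}_{L^2(\nu)}$, which we may assume is positive. The
variational formula for relative entropy gives
$\E_\mu|\xi|/(C\sigma)\le\KL(\mu\|\nu)+\log2$. Now apply the second part
of~\eqref{eq:borell} under $\mu$.
\end{proof}

Let $\mu$ be the law of $x$ and let $\nu\propto p_1p_2\,\mu$. If the logit
has $L^2$ norm at most $B$, with $B\ge1$, then
$\KL(\mu\|\nu)\le\E[-\log(p_1p_2)]\le CB$. Hence
$\E[p_1p_2\,zz^T]\succeq(CB)^{-2}\,\E[p_1p_2]\,\Sigma$. The dependence on
$B$ is polynomial because only the logarithm of the weight is averaged.

\subsection{Multi-class Curvature}

With $k$ classes the same argument applies to each pair. This leaves a
graph on the classes with edge weights $\E[p_ap_b]$, many of which can be
exponentially small. The additional fact we need is that this graph always
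has a spectral gap of order $1/B$, up to a logarithm.

\begin{theorem}\label{thm:fisher}
Let $x$ be log-concave and let $B\ge1$. Suppose that $(w_a-w_b)^Tz$ has
standard deviation at most $B$ for all $a,b$. Let $m=\E[g(Wz)]$ and
$\Lambda=\log(e/\min_am_a)$. Then
\[
\frac{1}{C(B\Lambda)^3}\,\bigl(\diag(m)-mm^T\bigr)\otimes\Sigma
\;\preceq\;\nabla^2\ell(W)\;\preceq\;
C\Lambda^2\,\bigl(\diag(m)-mm^T\bigr)\otimes\Sigma .
\]
\end{theorem}

This and all later proofs are in the appendix. The matrix
$\diag(m)-mm^T$ is the covariance of a label drawn from the model. No
assumption is made on the intercepts or on the relative position of the
classes.

To see that the exponent is sharp, take $x\sim N(0,1)$ and the logits
$(0,0,Bx)$. All three classes have constant mass. The curvature is of
order $1$ along $b_1$, while along $s_3$ it is
$\E[p_3(1-p_3)x^2]\asymp B^{-3}$. Some distributional assumption is also
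needed: for $x$ uniform on $\{-1,0,1\}$, the latter curvature is of order
$e^{-B}$.

\subsection{The Minimization Algorithm}

Theorem~\ref{thm:fisher} suggests preconditioning by the class
frequencies on one side and by $\Sigma$ on the other. Rough estimates of
both are enough. They can be computed from $\Ot(d+1/\pi_{\min})$ held-out
examples, where $\pi=\E[y]$ and $\pi_{\min}=\min_a\pi_a$. We regard these
estimates as fixed and use them to center and whiten $x$. A gradient step
in the new coordinates is a gradient step preconditioned by
$\covhat^{-1}$ in the original ones. From here on $\Ot$ hides a fixed
power of $\log n$.

\begin{assumption}\label{ass}
The examples are i.i.d., and $x$ has a log-concave density with
$\frac12I\preceq\Sigma\preceq2I$. We are given a probability vector $q$
with $\pi_a/2\le q_a\le2\pi_a$ for all $a$, and a number $B\ge1$. For a
sufficiently large absolute constant $C_0$, the sample size $n\ge3$
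satisfies
\begin{equation}\label{eq:n}
n\,\pi_{\min}\;\ge\;B^6\,d\,(\log n)^{C_0}.
\end{equation}
\end{assumption}

Nothing is assumed about the distribution of $y$ given $x$. We compete
with the class
\[
\cW_B=\{W:\norm{s_a-s_b}\le B\text{ for all }a,b\},
\]
in which the intercepts are free. The data may be separable, so we add a
penalty that starts only at norm $B$. For a matrix $V$ with rows $v_a$,
write
\[
\bar v=\sum_aq_av_a,\qquad \norm{V}_q^2=\sum_aq_a\norm{v_a}^2 .
\]

\begin{definition}[Capped loss]
Let $\varphi_B$ be the function with $\varphi_B(0)=\varphi_B'(0)=0$ and
$\varphi_B''(r)=\min\{(r-B)_+,1\}$. Define
\[
L(W)=\ell_n(W)+R(W),\qquad
R(W)=\tfrac12\norm{\bar w}^2+\sum_aq_a\varphi_B(\norm{s_a}),
\]
and let $\Wh$ denote a minimizer of $L$.
\end{definition}

Subtracting $\bar w$ from every row changes no prediction, and for
$W\in\cW_B$ it makes $R$ vanish. Therefore
$\ell_n(\Wh)\le L(\Wh)\le\inf_{\cW_B}\ell_n$. In particular, if an
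ordinary maximum likelihood estimate lies in $\cW_B$, then $\Wh$ is a
maximum likelihood estimate. The iterates of our algorithm are kept in the
set
\[
\cC=\{W:\ |b_a|\le B\log^3n\ \text{ and }\ \norm{s_a}\le B+\log^2n\ \text{ for all }a\}.
\]

\begin{theorem}\label{thm:growth}
Under Assumption~\ref{ass}, the following holds with probability at least
$1-n^{-5}$. The minimizer $\Wh$ exists, is unique and lies in $\cC$, and
for every $W$,
\[
\norm{W-\Wh}_q^2\;\le\;\Ot(B^3)\,
\Bigl(1+\max_a\norm{w_a-\hat w_a}\Bigr)\,\bigl(L(W)-L(\Wh)\bigr).
\]
\end{theorem}

At a fixed $W$, the sample Hessian is controlled by
Theorem~\ref{thm:fisher} and a matrix Chernoff bound. The difficulty is
that $\Wh$ depends on the sample. The proof shows that if $\Wh$ is close
to some deterministic matrix with probability $1/2$, then it is much
closer to another one with overwhelming probability. This allows us to
follow $\Wh$ as the labels are deformed from a trivial problem to the true
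one, with no accumulation of error.

\begin{algorithm}[t]
\begin{algorithmic}
\REQUIRE Data $\{(x_i,y_i)\}$, whitened once; class frequencies $q$; scale $B$.
\STATE Set $W_0=0$ and $\eta=1/\log^4n$.
\REPEAT
\STATE Compute the predictions $\hat y_i^{(t)}=g(W_tz_i)$ and the class weights
\[
\Omega_t=\diag\bigl(q+\Eh[\hat y^{(t)}]\bigr).
\]
\STATE Update the weight matrix:
\[
W_{t+1}=\mathrm{clip}\Bigl(W_t-\eta\,\Omega_t^{-1}
\bigl(\Eh[(\hat y^{(t)}-y)z^T]+\nabla R(W_t)\bigr)\Bigr),
\]
where clip projects each intercept and each slope onto its range in $\cC$.
\UNTIL{convergence}
\end{algorithmic}
\caption{Class-Scaled Least Squares}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} is the method of \citet{AKKSV} with a diagonal
rescaling of the classes, together with the cap and the clipping. The only
matrix it ever factors is the one used for whitening. An iteration costs
$O(ndk)$ arithmetic operations, and there is no line search.

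\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, with probability at least $1-n^{-5}$, for every
$\epsilon\in(0,1)$ the iterates of Algorithm~\ref{alg:main} satisfy
$L(W_t)-L(\Wh)\le\epsilon$ after
\[
t=\Ot\bigl(B^4+B^3\log(1/\epsilon)\bigr)
\]
iterations. In particular $\ell_n(W_t)\le\inf_{\cW_B}\ell_n+\epsilon$.
\end{theorem}

For comparison, when the rows of the solution have norm about $B$,
Theorem~1 of \citet{AKKSV} guarantees accuracy $\epsilon$ after
$O(kB^2/\epsilon)$ iterations. That bound holds for every data set. For
log-concave features we replace $1/\epsilon$ by its logarithm and remove
the factor $k$. The rescaling matters here. Already at $W=0$ the Hessian
is of size $1/k$ relative to $\covhat$, so the unscaled step is too short
by a factor of order $k$.

\subsection{Scalable Variants and Generalization}

In the norm $\norm{\cdot}_q$, the loss of one example has smoothness
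$\Ot(d/\pi_{\min})$. By Theorem~\ref{thm:growth} and~\eqref{eq:n}, the
ratio of this smoothness to the growth constant of $L$ is at most $n$.
In this regime variance reduction hides the condition number entirely.

\begin{corollary}\label{cor:svrg}
Under Assumption~\ref{ass}, with probability at least $1-n^{-5}$ over the
sample, the following holds. For every $\epsilon\in(0,1/4)$, a randomized
algorithm returns $W$ with $\E[L(W)]-L(\Wh)\le\epsilon$ using
\[
O\bigl(nd^2+ndk\log(\log k/\epsilon)\bigr)
\]
arithmetic operations, whitening included. The expectation is over the
randomness of the algorithm.
\end{corollary}

Solving the normal equations for $k$ dense regression targets costs
$O(nd^2+ndk)$. So the cost of the logistic fit exceeds that of least
squares only by the last logarithm. The analysis also bounds the test loss
of the fit.

\begin{corollary}\label{cor:risk}
Suppose Assumption~\ref{ass} holds, and set $\Wh=0$ if $L$ does not have a
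unique minimizer lying in $\cC$. Then
\[
\E\,\ell(\Wh)\le\inf_{W\in\cW_B}\ell(W)+\Ot\Bigl(\frac{B^3dk}{n}\Bigr).
\]
\end{corollary}

\section{Discussion}

For log-concave features, one feature matrix and the class frequencies
capture the curvature of the multi-class logistic loss up to a factor
polynomial in $B$ and $\log n$. They do so at sample sizes nearly linear
in the number of parameters. This gives a setting in which least-squares
updates provably reach high precision quickly, with any number of classes.

Our results are theoretical, and we have not tuned the logarithmic
factors. The exponent in Theorem~\ref{thm:fisher} is sharp, but we do not
expect the factor $B^6$ in~\eqref{eq:n} to be. We also do not prove that
the cap is inactive at this sample size when the model is well specified.
That would require row-wise control of the bias of $\Wh$, whereas our
argument controls its fluctuations.

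Finally, log-concavity excludes well separated clusters. For such data the
graph with weights $\E[p_ap_b]$ can have a very small spectral gap. It
would be interesting to know when its $k\times k$ Laplacian can take the
place of the class frequencies in Algorithm~\ref{alg:main}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:fisher}}

Let $\mu$ be the law of $x$ and put $m_{ab}=\E[p_ap_b]$. The probability
measures
\[
\nu_a=\frac{p_a\,\mu}{m_a},\qquad\nu_{ab}=\frac{p_ap_b\,\mu}{m_{ab}}
\]
are log-concave. Write $\norm{v}_\Sigma^2=v^T\Sigma v$. The quadratic form
of $(\diag(m)-mm^T)\otimes\Sigma$ at $V$ is
$\min_{v}\sum_am_a\norm{v_a-v}_\Sigma^2$.

\emph{The upper bound.} Since $\KL(\nu_a\|\mu)\le\log(1/m_a)$,
Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:up}
\norm{\xi}_{L^2(\nu_a)}\le C\Lambda\norm{\xi}_{L^2(\mu)}
\quad\text{for affine }\xi .
\end{equation}
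Hence, for every $v$,
\[
\E\,\Var_p(Vz)\le\sum_am_a\E_{\nu_a}\bigl((v_a-v)^Tz\bigr)^2
\le C\Lambda^2\sum_am_a\norm{v_a-v}_\Sigma^2 .
\]

\emph{Log-probabilities.} Fix $a,b$ and let
$\xi=\log(p_b/p_a)=(w_b-w_a)^Tz$. Jensen's inequality gives
$\E_{\nu_b}[-\log p_b]\le\log(1/m_b)$ and
$\E_{\nu_a}\xi\le\log(m_b/m_a)$. Applying~\eqref{eq:up} to $\xi-\E_\mu\xi$
gives $\E_{\nu_b}\xi-\E_{\nu_a}\xi\le CB\Lambda$. Adding these three
inequalities, we find that
\begin{equation}\label{eq:beta}
\E_{\nu_b}[-\log p_a]\le\beta:=CB\Lambda\quad\text{for all }a,b .
\end{equation}
Since $\mu=\sum_bm_b\nu_b$, also $\E_\mu[-\log p_a]\le\beta$.

\emph{Pairs of classes.} We have
$\KL(\mu\|\nu_{ab})=\log m_{ab}+\E_\mu[-\log(p_ap_b)]\le2\beta$. By
Lemma~\ref{lem:compare},
\begin{equation}\label{eq:pairs}
\E\,\Var_p(Vz)=\frac12\sum_{a,b}m_{ab}\,\E_{\nu_{ab}}\bigl((v_a-v_b)^Tz\bigr)^2
\ge\frac1{C\beta^2}\cdot\frac12\sum_{a,b}m_{ab}\norm{v_a-v_b}_\Sigma^2 .
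\end{equation}

\emph{The spectral gap.} Fix $f\in\R^k$. The function
$(x,t)\mapsto\Phi(Wz+tf)-w_1^Tz$ is jointly convex and equals $-\log p_1$
at $t=0$. Marginals of log-concave functions are log-concave
\citep{Prekopa}, so
\[
I(t)=\log\E\exp\Bigl(-\frac{\Phi(Wz+tf)-w_1^Tz}{\beta}\Bigr)
\]
is concave. Let $c$ be the mean of $p^Tf$ under the probability measure
proportional to $p_1^{1/\beta}\mu$. The inequality $I''(0)\le0$ reads
\[
\E\bigl[p_1^{1/\beta}(p^Tf-c)^2\bigr]\le\beta\,\E\bigl[p_1^{1/\beta}\Var_p(f)\bigr].
\]
Now $\sum_ap_a(f_a-c)^2=\Var_p(f)+(p^Tf-c)^2$ and $p_1\le1$. Therefore
\[
\sum_a\E\bigl[p_ap_1^{1/\beta}\bigr](f_a-c)^2\le(1+\beta)\,\E\,\Var_p(f).
\]
By Jensen's inequality and~\eqref{eq:beta},
$\E[p_ap_1^{1/\beta}]=m_a\E_{\nu_a}[p_1^{1/\beta}]\ge m_a/e$. Thus
\[
\Var_m(f)\le e(1+\beta)\cdot\frac12\sum_{a,b}m_{ab}(f_a-f_b)^2 .
\]
Applying this to each column of $V\Sigma^{1/2}$ and substituting
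in~\eqref{eq:pairs} proves the lower bound. \qed

\subsection{Properties of the Sample}

Assumption~\ref{ass} is in force from now on. We write $A\lesssim A'$ for
$A\le(\log n)^{C}A'$, where $C$ does not depend on $C_0$. Put
\[
D=d+\lceil\log^6n\rceil,\qquad N=D/q_{\min},\qquad\kappa=B^3 .
\]
By~\eqref{eq:n}, we may assume that $n$ is large and that $\kappa^2N/n$ is
smaller than any fixed negative power of $\log n$ we need. An event is
\emph{typical} if it fails with probability at most $n^Ce^{-\log^3n}$.

We use Theorem~3.6 of \citet{ALPT}. For i.i.d.\ isotropic log-concave
vectors $X_1,\dots,X_n\in\R^D$ with $n\le e^{\sqrt D}$, it states that with
probability at least $1-e^{-\sqrt D}$,
\[
\sum_{i\in J}(u^TX_i)^2\le C\bigl(D+|J|\log^2(2n/|J|)\bigr)
\quad\text{for all nonempty }J\subseteq[n]\text{ and unit }u .
\]
Apply this after making $x$ isotropic and appending $D-d$ independent
standard Gaussian coordinates. Every $\theta\in[0,1]^n$ is a convex
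combination of indicators of sets of size at most
$\lceil\sum_i\theta_i\rceil$. So with $\rho=C\log^2n$, typically
\begin{equation}\label{eq:D1}
\sum_i\theta_i(v^Tz_i)^2\le\rho\,\norm v^2\Bigl(D+\sum_i\theta_i\Bigr)
\quad\text{for all }v\text{ and all }\theta\in[0,1]^n .
\end{equation}
We record three consequences. First, $\norm{z_i}^2\le2\rho D$. Second, at
most $D$ indices satisfy $(v^Tz_i)^2>2\rho\norm v^2$, and so
\begin{equation}\label{eq:D2}
\sum_i(v^Tz_i)^2\,\mathbf 1\{(v^Tz_i)^2>2\rho\norm v^2\}\le2\rho D\norm v^2 .
\end{equation}
Third, since $D\le nq_{\min}$, if $\omega\ge q_{\min}$ and
$\Eh\theta\le C\omega$ then
\begin{equation}\label{eq:D3}
\Eh[\theta(v^Tz)^2]\le C\rho\,\omega\norm v^2,\qquad
\Eh[\theta|v^Tz|]\le C\sqrt\rho\,\omega\norm v .
\end{equation}
Let $\mathcal A$ be the event that~\eqref{eq:D1} holds, the $z_i$ span
$\R^{d+1}$, and $q_a/4\le\Eh y_a\le4q_a$ for all $a$. It is typical, by
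the above and the Chernoff bound.

For $\tau\in[0,1]$, let $L^\tau$ be the capped loss with the labels $y_i$
replaced by $y_i^\tau=(1-\tau)q+\tau y_i$. Thus $L^1=L$.

\begin{lemma}\label{lem:apriori}
On $\mathcal A$, the function $L^\tau$ has a unique minimizer $\Wh^\tau$,
which is continuous in $\tau$. At this minimizer,
\[
\Eh p=\Eh y^\tau,\qquad\norm{\bar w}^2\le2\log k,\qquad
\norm{s_a}\le B+C\log n,\qquad|b_a|\le CB\log^2n .
\]
In particular $\Wh^\tau\in\cC$.
\end{lemma}

\begin{proof}
The loss and both parts of $R$ are nonnegative, and $L^\tau(0)=\log k$. On
the set $\{L^\tau\le\log k\}$ the penalty bounds $\bar w$ and the slopes.
The loss then bounds the differences of the intercepts, because
$\Eh y_a^\tau\ge q_a/4$. So this set is bounded uniformly in $\tau$. The
Hessian dominates the form $\Eh\Var_p(Vz)+\norm{\bar v}^2$, which is
positive definite. Existence, uniqueness, continuity and the bound on
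$\bar w$ follow.

Stationarity in $b_a$ says that $\Eh p_a-\Eh y_a^\tau+q_a\bar b=0$.
Summing over $a$ gives $\bar b=0$, and so $\Eh p=\Eh y^\tau$. Stationarity
in $s_a$ and~\eqref{eq:D3} give
\[
q_a\varphi_B'(\norm{s_a})\le\norm{\Eh[(p_a-y_a^\tau)z]}+q_a\norm{\bar w}
\le Cq_a\log n .
\]
This bounds the slopes, since $\varphi_B'(r)\ge r-B-1$.

Finally, average $(w_a-w_c)^Tz_i=\log(p_{ia}/p_{ic})$ with weights
proportional to $p_{ic}$. By Jensen's inequality the average is at most
$\log(\Eh p_a/\Eh p_c)\le\log n$. By~\eqref{eq:D3} the slopes contribute
at most $C\sqrt\rho\,\norm{s_a-s_c}$ in absolute value. Hence
$b_a-b_c\le CB\log^2n$ for all $a,c$, and we conclude using $\bar b=0$.
\end{proof}

Call a deterministic matrix $U$ \emph{admissible} if its slopes have norm
at most $B+C\log n$, if $\norm{\bar u}\le\log n$, and if
$q_a/20\le\E[g_a(Uz)]\le20q_a$ for all $a$.

\begin{lemma}\label{lem:fixed}
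Let $U$ be admissible and let $p=g(Uz)$. Typically, $\Eh p_a\le40q_a$ for
all $a$, and
\begin{equation}\label{eq:fixed}
\norm V_q^2\lesssim\kappa\bigl(\Eh\Var_p(Vz)+\norm{\bar v}^2\bigr)
\quad\text{for all }V .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is a Chernoff bound. Theorem~\ref{thm:fisher} and the
identity $\norm V_q^2=\min_v\sum_aq_a\norm{v_a-v}^2+\norm{\bar v}^2$
give~\eqref{eq:fixed} with $\E$ in place of $\Eh$. Next,
\begin{equation}\label{eq:one}
\Var_p(Vz)\le\max_a(v_a^Tz)^2\le\norm z^2\norm V_q^2/q_{\min}.
\end{equation}
The event $\norm z^2\le2\rho D$ is typical and $\E\norm z^4\le Cd^2$. So
restricting $\Var_p(Vz)$ to this event changes its mean by at most
$\norm V_q^2/n$. The truncated forms
$\Var_{p_i}(Vz_i)\mathbf 1\{\norm{z_i}^2\le2\rho D\}+\norm{\bar v}^2$ are
independent, positive semidefinite and $\lesssim N\norm V_q^2$.

The matrix Chernoff bound \citep{Tropp} concerns a sum of independent
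positive semidefinite $j\times j$ matrices of norm at most $r$, whose mean
has least eigenvalue $\lambda$. It states that the sum has least
eigenvalue at least $\lambda/2$, except with probability
$je^{-\lambda/(8r)}$. Relative to $\norm\cdot_q$ we have
$\lambda/r\gtrsim n/(\kappa N)$ and $j\le n$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}

For a matrix $\Delta$ with rows $\Delta_a$, define the sample-dependent
norm
\[
\mx\Delta=\max_a\,\max\Bigl\{\norm{\Delta_a},\ \max_i|\Delta_a^Tz_i|\Bigr\},
\]
and let $\gamma=1/\log^2n$. Events that mention $\Wh^\tau$ are understood
to include $\mathcal A$. The following lemma is the main step.

\begin{lemma}\label{lem:boot}
Fix $\tau$. Suppose that a deterministic $U$ satisfies
$\mx{\Wh^\tau-U}\le\gamma$ with probability at least $1/2$. Then $U$ is
admissible, and there is a deterministic $U'$ such that, with probability
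at least $1-n^{-6}$,
\[
\mx{\Wh^\tau-U}<1/2\quad\text{and}\quad\mx{\Wh^\tau-U'}\le\gamma/2 .
\]
\end{lemma}

\begin{proof}
We drop $\tau$ from the notation, and write $p_i=g(Uz_i)$ and
$m=\E[g(Uz)]$.

\emph{Step 1: $U$ is admissible.} The bounds on the slopes and on $\bar u$
follow from Lemma~\ref{lem:apriori}. The same lemma shows that
$q_a/8\le\Eh p_a\le8q_a$ with probability at least $1/2$. Markov's
inequality then gives $m_a\ge q_a/16$. Since $\Eh p_a$ has variance at
most $m_a/n$, Chebyshev's inequality gives $m_a\le16q_a$.

\emph{Step 2: a surrogate that is well conditioned everywhere.} Choose a
smooth $1$-Lipschitz function $\chi:\R\to[-2,2]$ with $\chi(r)=r$ on
$[-1,1]$. Define $\psi$ by $\psi''=e^\chi$ and $\psi(0)=\psi'(0)=1$, so
that $\psi=\exp$ on $[-1,1]$. For a probability vector $p$ and
$\delta\in\R^k$, let
\[
G_p(\delta)=\min_c\Bigl\{c-1+\sum_ap_a\psi(\delta_a-c)\Bigr\}.
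\]
The minimizing $c$ lies between the smallest and the largest $\delta_a$.
If $\norm\delta_\infty\le1/2$, then
$G_p(\delta)=\log\sum_ap_ae^{\delta_a}$. Let $[v]$ denote the average of
$v\in\R^k$ with weights proportional to $p_a\psi''(\delta_a-c)$. These
weights are at most $e^4p_a$. Differentiating gives
\begin{gather*}
\partial_aG_p=p_a\psi'(\delta_a-c),\qquad
\nabla^2G_p[f,f]=\sum_ap_a\psi''(\delta_a-c)(f_a-[f])^2,\\
\nabla^3G_p[f,f,v]=\sum_ap_a\psi'''(\delta_a-c)(f_a-[f])^2(v_a-[v]).
\end{gather*}
Put $\tilde v_a=|v_a|+\sum_bp_b|v_b|$, so that
$\sum_ap_a\tilde v_a^2\le4\sum_ap_av_a^2$. For every $\delta$ we obtain
\begin{equation}\label{eq:G}
|\partial_aG_p|\le Cp_a(1+\norm\delta_\infty),\quad
\nabla^2G_p[f,f]\ge e^{-2}\Var_p(f),\quad
|\nabla^3G_p[f,f,v]|\le C\sum_ap_af_a^2\tilde v_a .
\end{equation}
With a power $K$ of $\log n$ to be chosen in Step 3, define
\[
F(\Delta)=\frac1n\sum_i\bigl(G_{p_i}(\Delta z_i)-y_i^T\Delta z_i\bigr)
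+R(U+\Delta)+K\sum_aq_a\varphi_1(\norm{\Delta_a}).
\]
On the open set $\{\mx\Delta<1/2\}$, the functions $F(\Delta)$ and
$L(U+\Delta)$ differ by a constant. For every $B\ge1$, the function
$w\mapsto\varphi_B(\norm w)$ is convex, and its Hessian is at most $I$ and
$C$-Lipschitz.

Almost surely $F$ is strongly convex. From now on $\Delta$ denotes its
minimizer. Draw an independent second sample $(z_i',y_i')$. Let
$\Delta^{(i)}$ be the minimizer after the $i$th example is replaced by its
copy, and put $\Gamma^i=\Delta^{(i)}-\Delta$.

In Steps 3 and 4 we work on the following event. Both samples satisfy
$\mathcal A$ and the conclusions of Lemma~\ref{lem:fixed}, and for all
$i,a$,
\begin{equation}\label{eq:indep}
|z_i^T\Delta_a^{(i)}|\le C\log^3n\,\norm{\Delta_a^{(i)}},\qquad
|z_i'^{\,T}\Delta_a|\le C\log^3n\,\norm{\Delta_a}.
\end{equation}
The two vectors in each inner product are independent, so this event is
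typical by~\eqref{eq:borell}. On it, \eqref{eq:fixed} and~\eqref{eq:G}
give
\begin{equation}\label{eq:sc}
\norm V_q^2\lesssim\kappa\,\nabla^2F[V,V]
\quad\text{at every point and for every }V .
\end{equation}

\emph{Step 3: crude bounds.} Let $X=\max_a\norm{\Delta_a}$. Let $Z$ be the
largest of $\norm{\Delta z}_\infty$ and $\norm{\Delta^{(i)}z}_\infty$ over
all $i$ and $z\in\{z_i,z_i'\}$. Put $\theta_i=(p_i+y_i)/2$ and
$\zeta_i=\sum_a\theta_{ia}/q_a\le1/q_{\min}$, and define
$\theta_i',\zeta_i'$ likewise. Note that $\Eh\theta_a\le Cq_a$ in both
samples.

The objective minimized by $\Delta^{(i)}$ differs from $F$ in one example.
By~\eqref{eq:G}, row $a$ of $h_i:=\nabla F(\Delta^{(i)})$ therefore has
the form
\begin{equation}\label{eq:h}
\tfrac1n(\alpha_{ia}z_i-\alpha_{ia}'z_i'),\qquad
|\alpha_{ia}|\le C(1+Z)\theta_{ia},\quad
|\alpha_{ia}'|\le C(1+Z)\theta_{ia}' .
\end{equation}
Since $\nabla F(\Delta)=0$, strong convexity~\eqref{eq:sc} gives
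\begin{equation}\label{eq:stab}
\norm{\Gamma^i}_q\lesssim\frac{\kappa(1+Z)\sqrt{D(\zeta_i+\zeta_i')}}n
\lesssim\frac{\kappa(1+Z)\sqrt N}n .
\end{equation}
So $\norm{\Gamma_a^i}\,\norm z\lesssim\kappa(1+Z)N/n$ for every $z$ in
either sample, and we recall that $\norm z\ge1$. Combining this
with~\eqref{eq:indep} gives $Z\lesssim X+\kappa(1+Z)N/n$. Hence
$Z\lesssim1+X$.

Now take a row $a$ with $\norm{\Delta_a}=X$. By~\eqref{eq:G}
and~\eqref{eq:D3}, the gradient of the data term in this row has norm
$\lesssim q_a(1+Z)$. By admissibility, the gradient of $R(U+\Delta)$ in
this row has norm $\lesssim q_a(1+X)$. Stationarity thus gives
\[
K(X-2)\le K\varphi_1'(X)\lesssim1+X .
\]
None of the hidden factors so far depends on $K$. Choosing $K$ to be a
large enough power of $\log n$, we get $X\le3$ and $Z\lesssim1$. The rows
of each $\Delta^{(i)}$ then have norm at most $4$.

\emph{Step 4: the total influence on one row.} Define
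\[
\sigma^2=\max_a\,\max_{\norm u=1}\sum_i(u^T\Gamma_a^i)^2 .
\]
We claim that
\begin{equation}\label{eq:sigma}
\sigma^2\lesssim\frac{\kappa^2}{nq_{\min}} .
\end{equation}
Fix $a$ and $u$ attaining the maximum. Let $H=\nabla^2F(\Delta)$, and let
$V$ be the matrix with $\ip V{H\Gamma}=u^T\Gamma_a$ for all $\Gamma$.
By~\eqref{eq:sc}, $\norm V_q^2\lesssim\kappa^2/q_{\min}$. Note that $V$
does not depend on $i$. We have
\[
u^T\Gamma_a^i=\ip V{h_i}-r_i,\qquad
r_i=\ip V{\nabla F(\Delta+\Gamma^i)-\nabla F(\Delta)-H\Gamma^i}.
\]
For the first term, \eqref{eq:h}, Jensen's inequality and~\eqref{eq:D3}
give
\[
\sum_i\ip V{h_i}^2\lesssim\frac1{n^2}\sum_{i,b}
\bigl(\theta_{ib}(v_b^Tz_i)^2+\theta_{ib}'(v_b^Tz_i')^2\bigr)
\lesssim\frac{\norm V_q^2}n\lesssim\frac{\kappa^2}{nq_{\min}} .
\]
For the remainder, put
$\tilde v_{jb}=|v_b^Tz_j|+\sum_cp_{jc}|v_c^Tz_j|$. Taylor's
theorem, \eqref{eq:G} and the Lipschitz bound on the Hessians of the
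penalties give
\[
|r_i|\lesssim\frac1n\sum_{j,b}p_{jb}(z_j^T\Gamma_b^i)^2\,\tilde v_{jb}
+\sum_bq_b\norm{\Gamma_b^i}^2\norm{v_b}.
\]
By Cauchy--Schwarz and~\eqref{eq:D3},
\[
r_i^2\lesssim\norm{\Gamma^i}_q^2\Bigl(
\frac1n\sum_{j,b}p_{jb}(z_j^T\Gamma_b^i)^2\,\tilde v_{jb}^2
+\sum_bq_b\norm{\Gamma_b^i}^2\norm{v_b}^2\Bigr).
\]
We now sum over $i$. The definition of $\sigma$ gives
$\sum_i(z_j^T\Gamma_b^i)^2\lesssim D\sigma^2$ and
$\sum_i\norm{\Gamma_b^i}^2\le D\sigma^2$. Moreover,
$\frac1n\sum_{j,b}p_{jb}\tilde v_{jb}^2\lesssim\norm V_q^2$
by~\eqref{eq:D3}. Using~\eqref{eq:stab},
\[
\sum_ir_i^2\lesssim\frac{\kappa^2N}{n^2}\cdot D\sigma^2\cdot\frac{\kappa^2}{q_{\min}}
=\Bigl(\frac{\kappa^2N}n\Bigr)^2\sigma^2 .
\]
Altogether, $\sigma^2\lesssim\kappa^2/(nq_{\min})+(\kappa^2N/n)^2\sigma^2$.
By~\eqref{eq:n} the last term can be absorbed, which
proves~\eqref{eq:sigma}.

\emph{Step 5: concentration.} Let $f$ be a function of independent
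variables, and let $f^{(i)}$ be its value after the $i$th variable is
resampled. Theorem~2 of \citet{BBLM} and Jensen's inequality give, for
integers $r\ge2$,
\[
\norm{f-\E f}_{L^r}\le C\sqrt r\,
\Bigl\|\Bigl(\sum_i(f-f^{(i)})^2\Bigr)^{1/2}\Bigr\|_{L^r}.
\]
Let $\Delta^\circ=\Delta\,\mathbf 1\{X\le4\}$ and $M=\E\Delta^\circ$. Take
$f=u^T\Delta_a^\circ$ for a fixed unit vector $u$, and take
$r=\lceil10\log n\rceil$. On the typical event above, the sum is at most
$\sigma^2$. Elsewhere it is at most $64n$, which makes a negligible
contribution. By~\eqref{eq:sigma} and Markov's inequality,
\[
|u^T(\Delta_a^\circ-M_a)|\lesssim\kappa/\sqrt{nq_{\min}}
\quad\text{with probability at least }1-n^{-10}.
\]
Apply this to every row and every coordinate vector $u$. Apply it also to
$\Delta^{(i)}$ with $u=z_i/\norm{z_i}$, which is allowed because
$\Delta^{(i)}$ is independent of $z_i$ and has the law of $\Delta$.
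Finally, $|z_i^T\Gamma_a^i|\le\sigma\norm{z_i}$. A union bound shows that,
with probability at least $1-n^{-7}$,
\begin{equation}\label{eq:conc}
\mx{\Delta-M}\lesssim\kappa\sqrt{N/n},\quad\text{and hence}\quad
\mx{\Delta-M}\le\gamma/2 .
\end{equation}

\emph{Step 6: removing the surrogate.} Whenever $\mx{\Wh-U}\le\gamma$, the
point $\Wh-U$ is a local minimizer of $F$ and so equals $\Delta$. With
positive probability this happens together with~\eqref{eq:conc}. Hence the
deterministic matrix $M$ has rows of norm at most $2\gamma$.
By~\eqref{eq:borell}, $\mx M\le C\gamma\log n$ with probability at least
$1-n^{-7}$. Together with~\eqref{eq:conc} this gives $\mx\Delta<1/2$. Then
$U+\Delta$ is a local minimizer of $L$, so $\Wh=U+\Delta$. Take $U'=U+M$.
\end{proof}

\emph{Deforming the labels.} At $\tau=0$ the minimizer is deterministic.
Its slopes are zero and $b_a=\log q_a-\sum_cq_c\log q_c$. On $\mathcal A$
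the path $\tau\mapsto\Wh^\tau$ is uniformly continuous. So there is a
deterministic grid $0=\tau_0<\dots<\tau_J=1$ such that, with probability
at least $3/4$, consecutive minimizers differ by at most $\gamma/2$ in
$\mx\cdot$. If the hypothesis of Lemma~\ref{lem:boot} holds at $\tau_j$,
then it holds at $\tau_{j+1}$ for the matrix $U'$. By induction it holds
at $\tau=1$. The failure probability in the conclusion of the lemma does
not depend on $J$.

We obtain an admissible $U$ with $\mx{\Wh-U}<1/2$, so that
$\hat p_i=g(\Wh z_i)$ is at least $g(Uz_i)/e$ entrywise. By
Lemma~\ref{lem:fixed}, with probability at least $1-n^{-5}$ the event
$\mathcal A$ holds and
\begin{equation}\label{eq:hat}
\norm V_q^2\lesssim\kappa\bigl(\Eh\Var_{\hat p}(Vz)+\norm{\bar v}^2\bigr)
\quad\text{for all }V .
\end{equation}
The rest of this proof, and the proofs of Theorem~\ref{thm:rate} and
Corollary~\ref{cor:svrg}, take place on this event.

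\emph{Global growth.} Fix $W$. Put $\Gamma=W-\Wh$,
$X=\max_a\norm{\Gamma_a}$ and $p_i=g(Wz_i)$. Since $\nabla L(\Wh)=0$, the
gap $L(W)-L(\Wh)$ is a Bregman divergence of $L$. Dropping the part due to
the cap,
\begin{equation}\label{eq:breg}
L(W)-L(\Wh)\ge\Eh\,\KL(\hat p\|p)+\tfrac12\norm{\bar\Gamma}^2 .
\end{equation}
The function $h(r)=r^2/(2+|r|)$ is even and convex. It satisfies
$h(r)\le e^r-1-r$ and $h(r)+h(r')\ge h(r-r')/2$. Consider one example,
with $\delta=\Gamma z$ and $r_a=\log(p_a/\hat p_a)$. Then
$r_a-r_b=\delta_a-\delta_b$. Let $\delta^\circ$ be $\delta$ with its
entries clipped to $[-T,T]$, where $T=\sqrt{2\rho}\,X$. We have
\begin{align*}
\KL(\hat p\|p)&=\sum_a\hat p_a(e^{r_a}-1-r_a)
\ge\frac14\sum_{a,b}\hat p_a\hat p_b\,h(\delta_a-\delta_b)\\
&\ge\frac{\Var_{\hat p}(\delta^\circ)}{4(1+T)}
\ge\frac{\frac12\Var_{\hat p}(\delta)-\norm{\delta-\delta^\circ}^2}{4(1+T)} .
\end{align*}
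By~\eqref{eq:D2},
$\Eh\norm{\delta-\delta^\circ}^2\le2\rho(N/n)\norm\Gamma_q^2$. This is
negligible compared with the lower bound that~\eqref{eq:hat} gives for
$\Eh\Var_{\hat p}(\delta)+\norm{\bar\Gamma}^2$. Substituting
in~\eqref{eq:breg} gives
$\norm\Gamma_q^2\lesssim\kappa(1+X)(L(W)-L(\Wh))$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $W\in\cC$ be the current iterate and let $W^+$ be the next one. Assume
inductively that $L(W)\le L(0)=\log k$. Write $p_i=g(Wz_i)$,
$\hat m=\Eh p$, $\omega_a=q_a+\hat m_a$ and
$\norm V_\omega^2=\sum_a\omega_a\norm{v_a}^2$.

\emph{Majorization along the step.} We have $\norm{\bar w}^2\le2\log k$
and $\varphi_B'(\norm{s_a})\le\log^2n$. With~\eqref{eq:D3}, this shows
that row $a$ of $\nabla L(W)$ has norm at most $2\omega_a\log^2n$. Hence
the rows of $V=W^+-W$ have norm at most $2/\log^2n\le1/\sqrt{2\rho}$.

The Bregman divergence of the loss of one example between $W^+$ and $W$ is
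$A(Vz)$, where $A(\delta)=\log\sum_ap_ae^{\delta_a}-p^T\delta$. The
function $A$ is convex. It is at most
$\sum_ap_a(e^{\delta_a}-1-\delta_a)$, and also at most $\norm\delta^2/2$.
Let $\delta=Vz$, and let $\delta^\circ$ be $\delta$ clipped to $[-1,1]$.
Then
\[
A(\delta)\le\tfrac12A(2\delta^\circ)+\tfrac12A(2\delta-2\delta^\circ)
\le C\sum_ap_a\delta_a^2+\norm{\delta-\delta^\circ}^2 .
\]
By~\eqref{eq:D3} and~\eqref{eq:D2}, the sample average of the right side
is at most $C\rho\norm V_\omega^2$. The Bregman divergence of $R$ is at
most $\norm V_q^2$. Our choice of $\eta$ therefore ensures that
\[
L(W^+)\le L(W)+\ip{\nabla L(W)}V+\frac1{2\eta}\norm V_\omega^2 .
\]
The update minimizes the right side over $W+V\in\cC$. Write
$\mathrm{gap}=L(W)-L(\Wh)$. Comparing with $V=s(\Wh-W)$ and using
convexity, we get for every $s\in[0,1]$
\begin{equation}\label{eq:prog}
L(W^+)\le L(W)-s\cdot\mathrm{gap}+\frac{s^2}{2\eta}\norm{W-\Wh}_\omega^2 .
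\end{equation}
Taking $s=0$ maintains the inductive assumption.

\emph{Growth in the norm of the step.} Let $\hat\pi=\Eh y=\Eh\hat p$.
By~\eqref{eq:breg} and joint convexity of relative entropy,
$\KL(\hat\pi\|\hat m)\le\mathrm{gap}$. Since $r-1-\log r\ge(r-2)_+/2$, it
follows that $\sum_a(\hat m_a-2\hat\pi_a)_+\le2\,\mathrm{gap}$. Also
$\omega_a\le9q_a+(\hat m_a-2\hat\pi_a)_+$. With
$X=\max_a\norm{w_a-\hat w_a}$, Theorem~\ref{thm:growth} now gives
\[
\norm{W-\Wh}_\omega^2\le9\norm{W-\Wh}_q^2+2X^2\,\mathrm{gap}
\lesssim\bigl(B^3(1+X)+X^2\bigr)\,\mathrm{gap}.
\]

On $\cC$ we have $X\lesssim B$. Optimizing $s$ in~\eqref{eq:prog} shows
that each iteration multiplies the gap by at most $1-1/\Ot(B^4)$. After
$\Ot(B^4)$ iterations the gap is below $n^{-2}$. From then on
$X^2\le\norm{W-\Wh}_q^2/q_{\min}\le1$, and the factor improves to
$1-1/\Ot(B^3)$. \qed

\subsection{Proofs of the Corollaries}

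\begin{proof}[Proof of Corollary~\ref{cor:svrg}]
We use the main theorem of \citet{XZ}. Let $P$ be $\lambda$-strongly
convex, and suppose it is the sum of a closed convex function and an
average of $n$ convex $\beta$-smooth functions. Then one full gradient and
$O(\beta/\lambda)$ stochastic proximal steps halve the suboptimality of
$P$ in expectation.

We work in the Euclidean norm $\norm\cdot_q$. By~\eqref{eq:one}, the
functions $\ell(\cdot;(x_i,y_i))+R$ are $\beta$-smooth with
$\beta=2+\max_i\norm{z_i}^2/q_{\min}\lesssim N$. Put $\lambda=\beta/n$. By
Theorem~\ref{thm:growth} and~\eqref{eq:n},
\[
L(W)-L(\Wh)\ge2\lambda\norm{W-\Wh}_q^2\quad\text{for }W\in\cC .
\]
Given $W\in\cC$ with $L(W)-L(\Wh)=\mathrm{gap}$, run one such stage from
$W$ on $P=L+\frac\lambda2\norm{\cdot-W}_q^2$, restricted to $\cC$. Since
$\min P\le P(\Wh)\le L(\Wh)+\mathrm{gap}/4$, the output $W^+$ satisfies
\[
\E L(W^+)\le\tfrac12\bigl(L(W)+\min P\bigr)\le L(\Wh)+\tfrac58\,\mathrm{gap}.
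\]
A stage has $O(n)$ steps, each of cost $O(dk)$, and the gap at $W=0$ is at
most $\log k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $\Wh^{(i)}$ be the estimate after the $i$th example is resampled. Then
\[
\E\,\ell(\Wh)-\E\,\ell_n(\Wh)=\frac1n\sum_i
\E\bigl[\ell(\Wh^{(i)};(x_i,y_i))-\ell(\Wh;(x_i,y_i))\bigr].
\]
Use the notation of Lemma~\ref{lem:boot} at $\tau=1$. Except with
probability $O(n^{-5})$, the bounds of Step 3 hold, $\Wh=U+\Delta$,
$\Wh^{(i)}=U+\Delta^{(i)}$ and $\norm{\Delta^{(i)}z_i}_\infty\le1$. In that
case row $a$ of $\nabla\ell(\Wh^{(i)};(x_i,y_i))$ has norm at most
$C\theta_{ia}\norm{z_i}$. By convexity and~\eqref{eq:stab},
\[
\ell(\Wh^{(i)};(x_i,y_i))-\ell(\Wh;(x_i,y_i))
\lesssim\sqrt{D\zeta_i}\,\norm{\Gamma^i}_q
\lesssim\frac{\kappa D(\zeta_i+\zeta_i')}n .
\]
Admissibility gives $\E\zeta_i=\E\zeta_i'\le Ck$. The supremum of the loss
over $\cC$ has second moment $\lesssim B^2d$, so the exceptional event
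contributes at most $1/n$ by Cauchy--Schwarz. Finally, for every
$W\in\cW_B$ we have $\E\,\ell_n(\Wh)\le\ell(W)+n^{-5}\log k$.
\end{proof}

\end{document}
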